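\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Stability of the Automatic Step Size in\\ Parallel Simultaneous Perturbation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Simultaneous Perturbation Optimization (PSPO) chooses its step size by dividing by a noisy estimate of the curvature along the search direction. No safeguard is applied, so the step can point uphill and has infinite mean length. We ask how many parallel rounds $M$ make this division safe, and answer the question for strongly convex quadratics in dimension $p\ge5$. When the method moves along its gradient estimate, it is stable at every noise level if and only if $M\ge p$. With fewer rounds and enough noise, it diverges exponentially with probability one. Stability holds for all symmetric unimodal curvature errors with bounded first moment. With exact gradients and Gaussian curvature errors of size $s$, the exponential rate of convergence is at least $\lambda_{\min}/(8\lambda_{\max})$ for all $s\le\lambda_{\max}$, and is asymptotic to $\lambda_{\min}\lambda_{\max}/(2s^2)$ as $s\to\infty$. Conjugate directions destroy this robustness, even at condition number $1.1$. An isotropic example shows that with a single round the critical signal-to-noise ratio is $\sqrt{\log p}+O(1)$.
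\end{abstract}

\section{Introduction}

When an objective can only be sampled through a noisy simulation, a good step size is hard to set in advance. It is tempting to measure the curvature along the search direction and divide by it. The measured curvature may be close to zero or negative, however, and the usual precaution is to average, clip or regularize it first.

For exact gradients, much is known about inexact step sizes. Steepest descent on a quadratic tolerates multiplying the exact step by factors in a compact subset of $(0,2)$ \cite{RS}. The arguments of Raydan \cite{Ray} and Dai \cite{Dai} cover many nonmonotone rules, whose steps are positive and bounded. Lenard \cite{Len} treats restarted conjugate gradients under restrictions on the line search error. Inverse step sizes distributed over the spectral interval are studied in \cite{PZ,Kal,AP}, where the rate is given by a logarithmic potential.

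For black-box objectives, the second-order version \cite{Sp00} of simultaneous perturbation stochastic approximation \cite{Sp92} averages its Hessian estimates and maps them to positive definite matrices. Stochastic line searches \cite{PS} test a step before accepting it. Among recent works, \cite{Song} finds mean-square stability thresholds for fixed step sizes, \cite{Ji} linearizes a regularized inverse Hessian for small noise, and \cite{Yang} divides by a smoothed nonnegative Gauss--Newton curvature. The PSPO algorithm of Alaeddini and Klein \cite{AK} takes no such precaution. It estimates gradients from $M$ parallel perturbations and divides by a single Gaussian estimate of the curvature. The analysis in \cite{AK} relates $M$ to the accuracy of one gradient estimate and does not consider the iterates.

In this paper we ask how large $M$ must be for the iterates to be stable. One might expect the answer to grow with the noise. Our main contribution is to show that, for steps along the gradient estimate on a quadratic in $\R^p$, $M=p$ rounds suffice at every noise level, while $M=p-1$ do not. In particular, steepest descent converges even when almost half of its steps go uphill. We also find the sharp rate at high noise, and show that the conjugate directions of PSPO can turn convergence into divergence. To our knowledge, earlier stability results do not allow an unsafeguarded curvature estimate with arbitrary variance. The use of logarithmic potentials together with a martingale law of large numbers follows \cite{AP}, and the treatment of eigenvalues from the smallest upwards follows \cite{Ray,Dai}. Fractional moments are a standard tool for random recursions \cite{Kes}.

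Section~\ref{sec:prelim} describes the algorithm. Section~\ref{sec:main} contains the stability and divergence results. Section~\ref{sec:toy} works out the isotropic example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $L(\theta)=\frac12\theta^TH\theta$ on $\R^p$, $p\ge3$, where $H$ is symmetric with eigenvalues $0<\mu=\lambda_1\le\dots\le\lambda_p=\Lambda$. Write $g_k=H\theta_k$ and $\rho(d)=d^THd/\|d\|^2$. Each evaluation of $L$ carries an independent $\mathcal N(0,\sigma^2)$ error. The starting point $\theta_0$ is deterministic.

The perturbations of \cite{AK} are the columns $\Delta_1,\dots,\Delta_M$ of a matrix $\Delta$. They come in blocks of $p$, the last possibly incomplete. Each block has its own uniform sign vector $\Delta_0$, and its $j$th column is $\Delta_0$ with the $j$th sign reversed. A complete block equals $\diag(\Delta_0)(\one\one^T-2I)$ and has singular values $2$ and $p-2$. Hence $\Delta$ has rank $\min\{M,p\}$, its nonzero singular values are at least $1$, and $\Delta\Delta^T\succeq\lfloor M/p\rfloor I$.

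Let $\delta f_i$ be the measured value of $L(\theta+c\Delta_i)-L(\theta)$, with both terms sampled afresh. The gradient estimate is $\hat g(\theta)=c^{-1}(\Delta^T)^+\delta f$, where $+$ denotes the pseudoinverse. Thus
\begin{equation}\label{eq:grad}
\hat g(\theta)=PH\theta+\eta,\qquad \eta=(\Delta^T)^+\Big(\frac c2\,\big(\Delta_i^TH\Delta_i\big)_{i\le M}+\frac1c\,w\Big),
\end{equation}
where $P$ is the orthogonal projector onto the range of $\Delta$ and $w\sim\mathcal N(0,2\sigma^2I)$.

The reduced Hessian of \cite{AK} enters the update only through its curvature along the search direction $d$. For $d$ in the range of $\Delta$ and $u=d/\|d\|$, this curvature is
\begin{equation}\label{eq:curv}
h=\frac{u^T[\hat g(\theta+\tilde cu)-\hat g(\theta-\tilde cu)]}{2\tilde c}\sim\mathcal N(\rho(d),s^2),\qquad s^2=\tau^2u^T(\Delta\Delta^T)^+u,\qquad \tau=\frac{\sigma}{c\tilde c},
\end{equation}
conditionally on $\Delta$ and $d$. With $\hat g_k=\hat g(\theta_k)$, the update is
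\begin{equation}\label{eq:step}
\theta_{k+1}=\theta_k-\frac{\hat g_k^Td_k}{\|d_k\|^2\,h_k}\,d_k .
\end{equation}
In \emph{conjugate mode}, $d_0=-\hat g_0$ and
\[
d_{k+1}=-\hat g_{k+1}+\beta_kd_k,\qquad \beta_k=\hat g_{k+1}^T(\hat g_{k+1}-\hat g_k)/\|\hat g_k\|^2 .
\]
The method restarts with $d_{k+1}=-\hat g_{k+1}$ if $p$ steps have passed since the last restart, or if $\hat g_{k+1}^Td_{k+1}\ge0$. In \emph{gradient mode} it restarts at every step, so that
\begin{equation}\label{eq:gm}
\theta_{k+1}=\theta_k-\hat g_k/h_k .
\end{equation}

This fixes our reading of the pseudocode of \cite{AK} in three places. The reduced Hessian uses the central difference computed there. A new $\Delta$ is drawn at each iteration and shared by its three gradient estimates. The direction is updated in the usual Polak--Ribi\`ere order, whereas the printed listing applies it one iteration late.

To isolate the effect of the division, we also use the \emph{exact-gradient model}. In it $\hat g_k=g_k$, and the errors $h_k-\rho(d_k)$ are independent $\mathcal N(0,s^2)$ variables with a fixed $s>0$.

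For a standard normal $Z$ and $z\in\mathbb C$, define
\[
W(z)=\E\log|z+Z|-\E\log|Z| .
\]

\begin{lemma}\label{lem:W}
The function $W$ is nonnegative and has the following properties.
\begin{enumerate}
\item[(a)] On $\R$ it is even, $W(x)/x^2$ is nonincreasing for $x>0$, and for $0\le x\le y$,
\[
\frac{y^2-x^2}{2(1+y^2)}\le\frac12\log\frac{1+y^2}{1+x^2}\le W(y)-W(x)\le\frac{y^2-x^2}2 .
\]
\item[(b)] $W(z)\ge\frac14\min\{|\operatorname{Im}z|,1\}$.
\item[(c)] $(2\pi)^{-1/2}\int_0^\infty W(r/v)\,dv=\pi r/4$ for $r>0$.
\item[(d)] The variance of $\log|z+Z|$ is bounded uniformly in $z\in\mathbb C$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. If $h\sim\mathcal N(\rho,s^2)$ and $\ell\in\mathbb C$, then
\begin{equation}\label{eq:drift}
\E\log|1-\ell/h|=W\big((\rho-\ell)/s\big)-W(\rho/s),
\end{equation}
and by (d) the variance of $\log|1-\ell/h|$ is at most an absolute constant. By the \emph{strong law} we mean the fact that a martingale whose increments have bounded second moments is $o(n)$ almost surely \cite[Theorem 2.18]{HH}. Coordinates refer to an orthonormal eigenbasis of $H$, except in Section~\ref{sec:few}.

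\section{Stability of the Automatic Step Size}\label{sec:main}

\subsection{At Least $p$ Rounds}

A step along the true gradient multiplies the $i$th coordinate by $1-\lambda_i/h$. The reflection $h\mapsto\lambda_i-h$ inverts this factor. The following lemma uses it to pair each expanding step with a contracting step that is at least as likely.

\begin{lemma}\label{lem:mult}
Let $a_0,K>0$. There are $\nu\in(0,\frac12]$, $r_0\in(0,1)$ and $B<\infty$, depending only on $\mu,\Lambda,a_0,K$, with the following property. Suppose that $h$ has a density which is symmetric and unimodal about $m\ge\mu/2$, that $\E|h|\le K$, and that $\lambda\in[\mu,\Lambda]$. Then $\E|1-\lambda/h|^\nu\le B$. If moreover $m\ge\lambda/2+a_0$, then $\E|1-\lambda/h|^\nu\le r_0$.
\end{lemma}

\begin{proof}
Write the density as $\phi(t)=f(t-m)$. Unimodality gives $f(x)\le1/(2|x|)$, so $\phi\le1/m$ on $[-m/2,m/2]$. Splitting the expectation at $|h|=m/2$ gives $\E|h|^{-1/2}\le3\sqrt{2/m}\le6/\sqrt\mu$. Therefore
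\[
\E|1-\lambda/h|^{1/2}\le B:=1+6\sqrt{\Lambda/\mu}.
\]
By Jensen's inequality the first claim holds for every $\nu\le\frac12$.

Now let $a=m-\lambda/2\ge a_0$ and $Y(t)=\log|1-\lambda/t|$. For $t>\lambda/2$ we have $Y(t)<0$, $Y(\lambda-t)=-Y(t)$ and $\phi(t)\ge\phi(\lambda-t)$. Hence
\begin{align*}
\E e^{\nu Y(h)}-1={}&-\int_{\lambda/2}^\infty\big(1-e^{-\nu|Y(t)|}\big)\big[\phi(t)-\phi(\lambda-t)\big]\,dt\\
&+2\int_{-\infty}^{\lambda/2}\big(\cosh\nu Y(t)-1\big)\phi(t)\,dt .
\end{align*}
Since $2(\cosh\nu y-1)\le4\nu^2e^{y/2}$ for $y\ge0$, the second term is at most $4B\nu^2$.

We restrict the first integral to $[m,m+8K]$. By symmetry, $m\le K$ and $\E|h-m|\le K$, so $\int_0^{2K}f\ge\frac14$. As $a\le K$,
\[
\int_m^{m+8K}[\phi(t)-\phi(\lambda-t)]\,dt=\int_0^{2a}f-\int_{8K}^{8K+2a}f\ge\frac a{4K}-\frac a{8K}\ge\frac{a_0}{8K}.
\]
On this interval $e^{2Y(t)}=1-\lambda(2t-\lambda)/t^2\le1-2y_0$ with $y_0=\mu a_0/(81K^2)$, so $|Y(t)|\ge y_0$. Thus
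\[
\E e^{\nu Y(h)}\le1-\frac{a_0}{8K}\big(1-e^{-\nu y_0}\big)+4B\nu^2,
\]
which is less than $1$ for small $\nu$.
\end{proof}

The next theorem requires neither Gaussian noise nor unbiased estimates.

\begin{theorem}\label{thm:stable}
Let $0<\varepsilon\le\frac12$ and $K>0$. Consider \eqref{eq:gm} with $\hat g_k=g_k+\eta_k$, where the $\eta_k$ are arbitrary random vectors and no step is taken if $\hat g_k=0$. Suppose that, conditionally on the past and on $\eta_k$, the variable $h_k$ has first absolute moment at most $K$ and a density which is symmetric and unimodal about a point
\[
m_k\ge(\tfrac12+\varepsilon)\,\rho(\hat g_k).
\]
Then there are $\nu>0$, $r\in(0,1)$ and $C$, depending only on $H,\varepsilon,K$, such that
\[
\E\|\theta_k\|^\nu\le Cr^k\|\theta_0\|^\nu+C\sum_{j<k}r^{k-1-j}\,\E\|\eta_j\|^\nu .
\]
In particular, if all $\eta_k$ vanish, then $\theta_k\to0$ exponentially fast almost surely.
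\end{theorem}

\begin{proof}
Take $\nu,r_0,B$ from Lemma~\ref{lem:mult} with $a_0=\varepsilon\mu/2$. For an integer $N$ to be chosen, let
\[
V(x)=\sum_i\lambda_i^{-N}|x_i|^\nu .
\]
This function is subadditive and comparable to $\|x\|^\nu$. Condition on the past and on $\eta_k$, and put $x=\hat g_k\neq0$ and $\rho=\rho(x)$.

If $\lambda_i\le(1+\varepsilon)\rho$, then $m_k\ge\lambda_i/2+a_0$, so $\E|1-\lambda_i/h_k|^\nu\le r_0$. If $\lambda_i>(1+\varepsilon)\rho$, the identity $\sum_j(\lambda_j-\rho)x_j^2=0$ gives $\varepsilon x_i^2\le\sum_{\lambda_j\le\rho}x_j^2$. For such $i$,
\[
\lambda_i^{-N}|x_i|^\nu\le\varepsilon^{-1}\lambda_i^{-N}\sum_{\lambda_j\le\rho}|x_j|^\nu\le\varepsilon^{-1}(1+\varepsilon)^{-N}V(x).
\]
Summing over both kinds of index gives
\[
\E\,V(x-Hx/h_k)\le rV(x),\qquad r=r_0+pB\varepsilon^{-1}(1+\varepsilon)^{-N},
\]
and we choose $N$ so that $r<1$. Since $g_{k+1}=x-Hx/h_k-\eta_k$, subadditivity yields
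\[
\E V(g_{k+1})\le r\,\E V(g_k)+2\,\E V(\eta_k),
\]
the case $x=0$ being trivial. Iterating proves the bound. The last claim follows from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\begin{corollary}\label{cor:stable}
Fix any $\sigma,c,\tilde c>0$, and run PSPO in gradient mode with a deterministic schedule $M_k\ge p$. There are $\nu>0$, $r\in(0,1)$ and $C$ such that
\[
\E\|\theta_k\|^\nu\le Cr^k\|\theta_0\|^\nu+C\sum_{j<k}r^{k-1-j}M_j^{-\nu/2}.
\]
The iterates are therefore bounded in probability. They converge to the minimizer in probability if $M_k\to\infty$, however slowly.
\end{corollary}

\begin{proof}
Here $P=I$ and $s\le\tau$, so Theorem~\ref{thm:stable} applies with $\varepsilon=\frac12$ and $K=\Lambda+\tau$. By \eqref{eq:grad},
\[
\eta=(\Delta\Delta^T)^{-1}\sum_{i\le M}\Delta_i\Big(\frac c2\Delta_i^TH\Delta_i+\frac{w_i}c\Big).
\]
The contributions of different blocks to this sum are independent and have bounded second moments. Each is odd in the sign vector of its block, and so has mean zero. Since $\Delta\Delta^T\succeq\lfloor M/p\rfloor I$, we obtain $\E\|\eta\|^2=O(1/M)$.
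\end{proof}

\begin{remark}
A fractional moment is unavoidable. A Gaussian $h_0$ has positive density at zero, so $\E\|\theta_1\|=\infty$ however small the noise is.
\end{remark}

\begin{remark}
Let $H=I$ and $\eta_k=0$, and let the $h_k$ be independent and identically distributed. If their law is symmetric about $\frac12$, then $\log\|\theta_k\|$ is a symmetric random walk. The constant $\frac12$ in Theorem~\ref{thm:stable} is therefore sharp. If $h_k=1\pm2$ with equal probabilities, the walk has drift $\frac12\log\frac43>0$, and the drift stays positive after a slight smoothing. Unimodality therefore cannot be dropped.
\end{remark}

\subsection{Rate of Convergence}

The constants in Theorem~\ref{thm:stable} are crude. In the exact-gradient model, the almost sure rate satisfies bounds that involve only the extreme eigenvalues, as in the noiseless analysis of Akaike \cite{Aka}.

\begin{theorem}\label{thm:rate}
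Consider gradient mode in the exact-gradient model, and suppose that no coordinate of $\theta_0$ vanishes. Let $\vartheta=s^2/(s^2+\Lambda^2)$. Almost surely, every limit point $\gamma$ of $-\frac1n\log\|\theta_n\|$ satisfies
\[
\vartheta^2\,\frac{\mu\Lambda}{2s^2}\le\gamma\le\vartheta^{-2}\,\frac{\mu\Lambda}{2s^2}.
\]
If $s\le\Lambda$, then also $\gamma\ge\mu/(8\Lambda)$.
\end{theorem}

\begin{proof}
Rescale so that $s=1$. Put $x_{n,i}=\log|g_{n,i}|$ and $\rho_k=\rho(g_k)$. By \eqref{eq:drift} and the strong law,
\begin{equation}\label{eq:x}
x_{n,i}=\sum_{k<n}\big[W(\rho_k-\lambda_i)-W(\rho_k)\big]+o(n).
\end{equation}

We first show by induction on $i$ that $x_{n,i}\le x_{n,1}+o(n)$. If $\lambda_i=\lambda_1$, the difference is constant. Otherwise fix $\delta>0$. For large $n$, the induction hypothesis gives $x_{k,j}-x_{k,1}\le\delta n$ for all $j<i$ and $k\le n$. Let $k_0\le n$ be the last time at which $x_{k,i}-x_{k,1}\le2\delta n$. For $k_0<k\le n$ and $j<i$ we have $|g_{k,j}|\le e^{-\delta n}|g_{k,i}|$. For large $n$ this forces $\rho_k\ge(\lambda_1+\lambda_i)/2$, and so $W(\rho_k-\lambda_i)\le W(\rho_k-\lambda_1)$. Using \eqref{eq:x} between $k_0$ and $n$ gives $x_{n,i}-x_{n,1}\le2\delta n+o(n)$, which completes the induction.

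The same argument with the indices in reverse order gives $x_{n,i}\le x_{n,p}+o(n)$. Hence, for every real $b$,
\[
\log\|\theta_n\|=(1+b)x_{n,1}-b\,x_{n,p}+o(n)=-\sum_{k<n}\Psi(\rho_k)+o(n),
\]
where, with $D=\Lambda-\mu$ and $v=\rho-\mu\in[0,D]$,
\[
\Psi(\rho)=W(\rho)-W(v)+b\,[W(D-v)-W(v)].
\]
It remains to bound $\Psi$ for suitable $b$. If $D=0$, then $\Psi=W(\Lambda)\in[\vartheta\Lambda^2/2,\Lambda^2/2]$, and all claims follow. Assume $D>0$.

Take $b=\vartheta\mu/D$. By Lemma~\ref{lem:W}(a), there are $\vartheta_1,\vartheta_2\in[\vartheta,1]$ such that
\[
\frac2\mu\Psi=\vartheta_1(2v+\mu)+\vartheta\vartheta_2(D-2v).
\]
If $2v\le D$, this lies in $[\vartheta^2\Lambda,\Lambda]$. If $2v>D$, it lies in $[\vartheta\Lambda,(2-\vartheta^2)\Lambda]$. Since $2-\vartheta^2\le\vartheta^{-2}$, the two-sided bound follows.

For $\Lambda\ge1$, take instead $b=\mu/(8\Lambda W(D))$. Then
\[
\frac{8\Lambda}\mu\Psi\ge A_1+A_2,\qquad A_1=\frac{4\Lambda(2v+\mu)}{1+\rho^2},\qquad A_2=\frac{W(D-v)-W(v)}{W(D)}.
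\]
If $2v\ge D$, then $A_1\ge2$ and $A_2\ge-1$. If $2v<D$ and $\rho\ge1/(3\Lambda)$, then $A_2\ge0$, and $A_1\ge1$ because $4\Lambda\rho\ge1+\rho^2$. Finally, let $\rho<1/(3\Lambda)$. Then $v<\frac13$, $D>\frac23$ and $W(D)>\frac12\log\frac{13}9>\frac16$. In this case $A_1\ge7v$, and Lemma~\ref{lem:W}(a) gives $A_2\ge(1-v/D)^2-3v^2\ge1-4v$. Thus $A_1+A_2\ge1$ in all cases.
\end{proof}

\begin{remark}
The worst-case rate of noiseless steepest descent is $\log\frac{\Lambda+\mu}{\Lambda-\mu}$, or about $2\mu/\Lambda$ for ill-conditioned problems. Theorem~\ref{thm:rate} retains this order when the curvature error is as large as $\Lambda$, which may be far larger than the curvature being estimated.
\end{remark}

\subsection{Fewer Than $p$ Rounds}\label{sec:few}

When $M<p$, the projector $P$ is random and the steps no longer share an eigenbasis. The next lemma shows that some perturbation always produces a sideways step. In this subsection, coordinates refer to the standard basis.

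\begin{lemma}\label{lem:side}
Let $p\ge5$ and $1\le M<p$. There are $\delta\in(0,1]$ and an orthogonal projector $Q$, which fixes $e_p$ and commutes with $H$ and with every value of $P$, such that
\[
\max_P\ \dist(PHx,\R x)\ge\delta\|x\|\qquad\text{for all $x$ in the range of }Q .
\]
\end{lemma}

\begin{proof}
We have $P=D\Pi D$, where $D=\diag(\Delta_0)$ and $\Pi$ is the projector for $\Delta_0=\one$. For $\Delta_0=\one$, the rows of $\Delta$ with index $j>M$ equal $\one^T$, and $\Delta^T\Delta=4I+(p-4)\one\one^T$. Thus for $j>M$ the vector $\Pi e_j$ is a positive multiple of $\Delta\one$, whose first $M$ entries are $M-2$ and whose other entries are $M$.

Join $i\ne j$ by an edge when $\Pi_{ij}\ne0$. If $M\ne2$, this graph is connected. If $M=2$, the range of $\Pi$ is spanned by $e_1-e_2$ and $e_3+\dots+e_p$, and the components are $\{1,2\}$ and $\{3,\dots,p\}$. In both cases all $\Pi_{ii}$ are positive, since no row of $\Delta$ vanishes.

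Call $x\ne0$ exceptional if $PHx\in\R x$ for every $P$. For such an $x$, put $g=Hx$. Averaging $D\Pi Dg$ and $D_{ii}D_{jj}D\Pi Dg$ over the signs shows that
\[
\sum_i\Pi_{ii}g_ie_i\in\R x,\qquad \Pi_{ij}(g_je_i+g_ie_j)\in\R x\quad(i\ne j).
\]
By the first relation, $x$ and $g$ have the same support. By the second, every edge meeting that support is equal to it. The support is therefore a component with two vertices, so $M=2$ and the support is $\{1,2\}$. Since then $\Pi_{11}=\Pi_{22}$, the relations show that $g\in\R x$ and that $x$ is a multiple of $e_1\pm e_2$. Hence $x$ is an eigenvector of $H$ and of every $P$.

Let $Q$ project onto the orthogonal complement of the exceptional vectors. Its range contains none of them, and compactness of the unit sphere provides $\delta$.
\end{proof}

\begin{theorem}\label{thm:few}
Let $p\ge5$ and $1\le M<p$. For every $H$ there are $c_1,\tau_0>0$ such that, for all $\tau\ge\tau_0$ and all $\theta_0$, PSPO in gradient mode satisfies
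\[
\liminf_{n\to\infty}\frac1n\log\|\theta_n\|\ge\frac{c_1}\tau\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Put $x_k=Q\theta_k$ and $y_k=Q\hat g_k=P_kHx_k+Q\eta_k$, so that $x_{k+1}=x_k-y_k/h_k$. The Gaussian part of $\eta_k$ is nondegenerate on the range of $\Delta$, and $Q\Delta\ne0$. Hence $y_k\ne0$ and $x_{k+1}\ne0$ almost surely. For $k\ge1$,
\[
\frac{\|x_{k+1}\|}{\|x_k\|}=\Big|1-\frac{\ell_k}{h_k}\Big|,\qquad \ell_k=\frac{x_k^Ty_k}{\|x_k\|^2}+\mathrm i\,\frac{\dist(y_k,\R x_k)}{\|x_k\|}.
\]
Choose a sign vector $\Delta_0$ which attains the maximum in Lemma~\ref{lem:side} for $x_k$. For fixed $w$, replacing $\Delta_0$ by $-\Delta_0$ preserves $P$ and reverses $\eta$. The distance to a line is convex, so at least one of these two sign vectors gives $\operatorname{Im}\ell_k\ge\delta$. This event thus has conditional probability at least $2^{-p}$, given the past.

In \eqref{eq:curv} we have $\tau/p\le s\le\tau$, because $\|\Delta\|\le p$. Let $\tau\ge1$. By \eqref{eq:drift} and Lemma~\ref{lem:W}(a,b), the mean of $\log|1-\ell_k/h_k|$, given the past, $\Delta$ and $\hat g_k$, is at least
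\[
\frac\delta{4\tau}\,1_{\{\operatorname{Im}\ell_k\ge\delta\}}-\frac{p^2\Lambda^2}{2\tau^2}.
\]
Applying the strong law to the logarithms and to the indicators gives
\[
\liminf_{n\to\infty}\frac1n\log\|x_n\|\ge\frac{2^{-p}\delta}{4\tau}-\frac{p^2\Lambda^2}{2\tau^2}.
\]
Since $\|\theta_n\|\ge\|x_n\|$, the theorem follows.
\end{proof}

Together, Corollary~\ref{cor:stable} and Theorem~\ref{thm:few} show that, on every strongly convex quadratic with $p\ge5$, gradient mode is stable at all noise levels exactly when $M\ge p$.

\subsection{Conjugate Directions}

The restriction to gradient mode is necessary. Conjugate mode can diverge even with exact gradients and with both restart rules in force.

\begin{theorem}\label{thm:cg}
Let $p\ge4$, and suppose that $H$ has distinct eigenvalues with $\lambda_p\le1.1\,\lambda_{p-3}$. There are $c_1,s_0>0$ such that, for $s\ge s_0$ and every $\theta_0$ with no vanishing coordinate, conjugate mode in the exact-gradient model satisfies
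\[
\liminf_{n\to\infty}\frac1n\log\|\theta_n\|\ge\frac{c_1}{s^2}\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Positive constants $c_2,C$ depend only on $H$ and may change from line to line. Estimates as $s\to\infty$ are uniform over the states considered. Almost surely no coordinate of the gradient ever vanishes, so we may write the direction as $d_i=-a_ig_i$. Primes denote values after one step. By \eqref{eq:step}, $g_i'=q_ig_i$, and
\begin{equation}\label{eq:cg}
q_i=1-\frac{\ell_i}h,\quad \ell_i=\lambda_ia_i\frac{\sum_ma_mg_m^2}{\sum_ma_m^2g_m^2},\quad
\beta=\frac{\sum_mq_m(q_m-1)g_m^2}{\|g\|^2},\quad a_i'=1+\frac{\beta a_i}{q_i}.
\end{equation}
The new direction passes the descent test when $\sum_ma_m'(g_m')^2>0$. A \emph{cycle} is the sequence of steps from one restart to the next. It has at most $p$ steps and begins with all $a_i=1$.

\emph{Step 1: reduction to one cycle.} Let $(\omega_{p-3},\dots,\omega_p)=(27,9,3,1)/40$, and let the other $\omega_i$ be zero. Put $\epsilon=s^{-1/4}$, $\nu=s^{-1/2}$ and
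\[
\Phi(g)=\sum_i\omega_i\log|g_i|+\frac\epsilon\nu\log\sum_i|g_i|^\nu .
\]
With $Y_i=\log|q_i|$, $b_i=|g_i|^\nu/\sum_m|g_m|^\nu$ and $\bar Y=\sum_ib_iY_i$, we have
\[
\Phi(g')-\Phi(g)=\sum_i(\omega_i+\epsilon b_i)Y_i+\epsilon J,\qquad J=\frac1\nu\log\sum_ib_ie^{\nu(Y_i-\bar Y)}\ge0 .
\]
Write $\rho_k=\rho(d_k)$. For fixed $s$, \eqref{eq:drift} and the strong law give $\Phi(g_n)\ge\sum_{k<n}G_k+o(n)$, where
\[
G_k=\sum_i\omega_i\min\Big\{s,\,W\Big(\frac{\rho_k-\ell_{k,i}}s\Big)\Big\}+\epsilon\min\{1,J_k\}-(1+\epsilon)\frac{\rho_k^2}{2s^2}.
\]
These variables are bounded, and their first two terms are nonnegative. Let $S$ be the sum of $G_k$ over a cycle. It suffices to prove that $\E S\ge c_2s^{-2}$ for every initial gradient of the cycle. The strong law over cycles then gives $\liminf\Phi(g_n)/n\ge c_2/(ps^2)$, while $\Phi(g)-(1+\epsilon)\log\|g\|$ is bounded above.

Let $j$ be an index for which $|g_j|$ is largest at the start of the cycle.

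\emph{Step 2: no dominant coordinate.} Suppose $|g_i|\ge e^{-\sqrt s}|g_j|$ for some $i\ne j$. Then $b_i,b_j\ge1/(ep)$. With probability at least $c_2/s$, the first curvature estimate lies in $[2\Lambda,3\Lambda]$. In that event all $Y_m$ lie in $[-\log2,0]$, and $|Y_i-Y_j|\ge c_2$. The inequality $e^t\ge1+t+t^2/4$ for $|t|\le1$ then gives $J\ge c_2\nu$. Therefore $\E S\ge c_2s^{-7/4}-Cs^{-2}$, which is enough for large $s$.

\emph{Step 3: the loss when one coordinate dominates.} From now on, suppose that initially $|g_i|<e^{-\sqrt s}|g_j|$ for all $i\ne j$. Call a step \emph{regular} if all earlier steps of its cycle had $|h|\ge\sqrt s$. At a regular step,
\begin{equation}\label{eq:reg}
a_i=1+O(s^{-1/2}),\qquad \ell_i=\lambda_i+O(s^{-1/2}),\qquad |g_m|\le2e^{-\sqrt s}|g_j|\quad(m\ne j).
\end{equation}
This follows by induction over the at most $p$ steps. Indeed, if $|h|\ge\sqrt s$, then \eqref{eq:cg} gives $q_i=1+O(s^{-1/2})$, $\beta=O(s^{-1/2})$ and $a_i'=1+O(s^{-1/2})$, and the descent test is passed. Each step has $|h|<\sqrt s$ with probability $O(s^{-1/2})$. So with probability $1-o(1)$ the cycle consists of $p$ regular steps, each with $\rho_k=\lambda_j+o(1)$. The last term of $G_k$ thus contributes $-(p\lambda_j^2/2+o(1))s^{-2}$ to $\E S$.

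\emph{Step 4: the gain when one coordinate dominates.} Condition on the state at a regular step which is among the first $p-1$ steps of the cycle. We estimate the first term of $G$ at the following step. Put $t_0=a_j\ell_j=\lambda_j+o(1)$. Consider only $h\in[\mu/2,2\Lambda]$ at distance at least $s^{-2}$ from $t_0,\ell_1,\dots,\ell_p$. Then $c_2s^{-2}\le|q_i|\le C$ for all $i$, and \eqref{eq:cg} and \eqref{eq:reg} give
\[
a_i'=1+\frac{a_iq_j(q_j-1)}{q_i}+O(s^2e^{-2\sqrt s}),\qquad a_j'=\frac{h-t_0}h+O(s^2e^{-2\sqrt s}).
\]
In particular, $|a_j'|\ge c_2s^{-2}$ and $|a_i'|\le Cs^2$. Also $|g_m'|\le Cs^2e^{-\sqrt s}|g_j'|$ for $m\ne j$, so the $j$th term dominates both sums defining $\ell_i'$. The cycle therefore continues whenever $h>t_0$, and then
\[
\ell_i'=(1+o(1))\,\lambda_ia_i'/a_j' .
\]

Fix $R>1$ and $i\ne j$. There are two kinds of window in which $\ell_i'$ has order $s$.
\begin{itemize}
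\item Let $h=t_0+v/s$ with $1/R\le v\le R$. Then $q_j\to0$, $a_i'\to1$ and $sa_j'\to v/\lambda_j$. Hence $\ell_i'/s\to\lambda_i\lambda_j/v$.
\item Let $i>j$ and $h=\ell_i+v/s$ with $1/R\le|v|\le R$. Then $h>t_0$, $sq_i\to v/\lambda_i$, and both $q_j$ and $a_j'$ tend to $1-\lambda_j/\lambda_i$. Hence $\ell_i'/s\to-\lambda_i\lambda_j/v$.
\end{itemize}
Counting the two signs of $v$ separately, coordinate $i$ has $n_{ij}$ disjoint windows, where $n_{ij}=1$ for $i<j$ and $n_{ij}=3$ for $i>j$. Set $n_{jj}=0$. On each window, $v$ has density $(1+o(1))/(\sqrt{2\pi}s^2)$, and the excluded values of $v$ have measure $O(1/s)$. Each window therefore contributes at least
\[
\frac{\omega_i}{\sqrt{2\pi}\,s^2}\Big(\int_{1/R}^RW(\lambda_i\lambda_j/v)\,dv-o(1)\Big)
\]
to the conditional mean of the first term of $G$ at the following step.

Each of the first $p-1$ steps exists and is regular with probability $1-o(1)$. We sum over these steps, add the loss from Step 3, and let first $s$ and then $R$ tend to infinity. Lemma~\ref{lem:W}(c) gives
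\[
s^2\,\E S\ge(p-1)\frac\pi4\lambda_j\sum_i\omega_i\lambda_in_{ij}-\frac p2\lambda_j^2-o(1).
\]
The weights satisfy $\sum_i\omega_in_{ij}=39/40$ for $j\ge p-3$, and $\sum_i\omega_in_{ij}=3$ for $j<p-3$. Moreover, $\lambda_i\ge\lambda_j/1.1$ whenever $\omega_i>0$, and $p-1\ge3p/4$. Hence
\[
s^2\,\E S\ge p\lambda_j^2\Big(\frac{117\pi}{704}-\frac12\Big)-o(1).
\]
Since $117\pi/704>0.52$, the proof is complete.
\end{proof}

\begin{remark}
The hypothesis restricts only the spread of the four largest eigenvalues. It allows condition numbers arbitrarily close to $1$ and, for $p\ge5$, arbitrarily large. On all these problems gradient mode converges under the same noise, by Theorem~\ref{thm:rate}.
\end{remark}

\section{Toy Example: The Isotropic Quadratic}\label{sec:toy}

Theorem~\ref{thm:few} gives no useful value for the noise level at which divergence begins. For the test function of \cite{AK}, whose Hessian is a multiple $\lambda I$ of the identity, we can locate this level when $M=1$ and $p$ is large. We omit the additive error $\eta$ in \eqref{eq:grad}, which does not grow with $\theta$. The iteration is then
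\[
\theta_{k+1}=\theta_k-\frac{\lambda}{h_k}u_ku_k^T\theta_k,
\]
where $\sqrt p\,u_k$ is a uniform sign vector and $h_k\sim\mathcal N(\lambda,s^2)$ with $s=\tau/\sqrt p$. Let $a=\lambda/s$ be the signal-to-noise ratio of the curvature estimate. With a full gradient, \eqref{eq:drift} would give convergence at the rate $W(a)>0$ for every $a>0$.

\begin{proposition}
For all sufficiently large $p$ and all $\theta_0\ne0$, the following hold almost surely. If $1\le a\le\sqrt{\log p}$, then $\|\theta_k\|$ grows exponentially. If $a\ge\sqrt{\log p}+2$, then it decays exponentially.
\end{proposition}

\begin{proof}
The increment of $\log\|\theta_k\|^2$ is
\[
X=\log(1-\chi^2+\chi^2T^2),\qquad \chi=\frac{|u_k^T\theta_k|}{\|\theta_k\|},\qquad T=\frac Z{a+Z},
\]
where $Z$ is standard normal and independent of $\chi$. For fixed $a$, its conditional second moment is bounded. By the strong law, it suffices to bound its conditional mean away from zero. We have $\E\chi^2=1/p$ and $\E\chi^4\le3/p^2$, so H\"older's inequality gives $(3p)^{-1/2}\le\E\chi\le p^{-1/2}$. Let $\varphi$ be the standard normal density.

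By concavity, $X\ge\chi^2\log T^2\ge-2\chi^2\log(1+a/|Z|)$. If $-a<Z\le-a+a\chi/3$, then $\chi|T|\ge2$ and $X\ge1$. For $a\ge1$ it follows that
\[
\E X\ge\frac{a\varphi(a)}{3\sqrt{3p}}-\frac{C\log(2a)}p
\]
with an absolute constant $C$. On $[1,\sqrt{\log p}\,]$ we have $a\varphi(a)\ge\sqrt{\log p/(2\pi p)}$, so this bound is positive for large $p$.

For the second claim, use $X\le\chi^2(T^2-1)$ on the event $|a+Z|\ge1$. There $T^2\le Z^2$, so by dominated convergence this event contributes at most $-1/(2p)$ when $a$ is large. Given $\chi$, the complementary event contributes at most
\[
\varphi(a-1)\int_{\R}\log\Big(1+\frac{\chi^2(a+1)^2}{v^2}\Big)dv=2\pi(a+1)\varphi(a-1)\chi .
\]
The mean of the right side is $o(1/p)$, uniformly in $a\ge\sqrt{\log p}+2$. Hence $\E X\le-1/(4p)$ for large $p$.
\end{proof}

A single round can thus diverge although the relative error $1/a$ of its curvature estimate tends to zero with the dimension.

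\section{Conclusions}\label{sec:concl}

On quadratics, the safety of dividing by a noisy curvature depends on the search direction. Along a full gradient estimate, which PSPO obtains from $p$ parallel rounds, no amount of Gaussian curvature noise causes instability. With fewer rounds, sufficiently large noise causes almost sure divergence, and conjugate directions can have the same effect even with exact gradients. For very noisy problems, these results favor using at least $p$ rounds and restarting at every step. They are limited to quadratic objectives and to the unsafeguarded step. It remains open to determine exactly which spectra make conjugate mode unstable.

\begin{thebibliography}{99}
\bibitem{Aka} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.} 11 (1959).
\bibitem{AK} A. Alaeddini and D. J. Klein. Parallel simultaneous perturbation optimization. arXiv:1704.00223.
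\bibitem{AP} J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.
\bibitem{Dai} Y.-H. Dai. Alternate step gradient method. \emph{Optimization} 52 (2003).
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Ji} S. Ji, M. Li and Z. Song. A formal kinetic theory for zeroth-order Newton dynamics: Stein-corrected Hessian estimation and curvature--variance trade-offs. arXiv:2607.22567.
\bibitem{Kal} Z. Kalousek. Steepest descent method with random step lengths. \emph{Found. Comput. Math.} 17 (2017).
\bibitem{Kes} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131 (1973).
\bibitem{Len} M. L. Lenard. Convergence conditions for restarted conjugate gradient methods with inaccurate line searches. \emph{Math. Programming} 10 (1976).
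\bibitem{PS} C. Paquette and K. Scheinberg. A stochastic line search method with convergence rate analysis. arXiv:1807.07994.
\bibitem{PZ} L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. \emph{Comput. Optim. Appl.} 50 (2011).
\bibitem{Ray} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.} 13 (1993).
\bibitem{RS} M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy--Barzilai--Borwein method. \emph{Comput. Optim. Appl.} 21 (2002).
\bibitem{Song} M. Song, L. Zhang, B. Li, N. He, M. Muehlebach and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669.
\bibitem{Sp92} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control} 37 (1992).
\bibitem{Sp00} J. C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. \emph{IEEE Trans. Automat. Control} 45 (2000).
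\bibitem{Yang} X. Yang, Z. Wu, P. Yue, K. Yuan and Z. Lin. GaNsZO: Gauss-Newton step-sized zeroth-order optimization for memory-efficient LLM fine-tuning. arXiv:2612.07143.
\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:W}}

For $y\ne0$, Frullani's integral gives
\[
\log|x+\mathrm iy|=\int_0^\infty\big(e^{-u}-e^{-|y|u}\cos xu\big)\frac{du}u .
\]
Replace $x$ by $x+Z$, take expectations, and extend the result to $y=0$ by dominated convergence. Subtracting the value at the origin gives
\begin{equation}\label{eq:Wint}
W(x+\mathrm iy)=\int_0^\infty\big(1-e^{-|y|u}\cos xu\big)e^{-u^2/2}\,\frac{du}u .
\end{equation}
In particular, $W$ is nonnegative and even.

(a) On $\R$ we have $W'(x)=\int_0^\infty\sin(xu)e^{-u^2/2}du$. Integration by parts gives $W''=1-xW'$, and $W'(0)=0$. Hence
\[
\frac{W'(x)}x=\int_0^1e^{-x^2(1-t^2)/2}\,dt .
\]
This ratio is at most $1$ and is nonincreasing for $x>0$, so $W(x)/x^2$ is nonincreasing as well. Since $(1-t^2)/2\le1-t$, the ratio is at least $(1-e^{-x^2})/x^2\ge1/(1+x^2)$. Integrating these bounds proves (a).

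(b) For $0\le u\le1$, the bracket in \eqref{eq:Wint} is at least $1-e^{-|y|u}\ge\frac u2\min\{|y|,1\}$, and $e^{-u^2/2}\ge\frac12$.

(c) Substitute $x=r/v$ and use $\int_0^\infty(1-\cos xu)x^{-2}dx=\pi u/2$. By Tonelli's theorem,
\[
\int_0^\infty W(r/v)\,dv=r\int_0^\infty\frac{W(x)}{x^2}\,dx=\frac{\pi r}2\int_0^\infty e^{-u^2/2}du=\frac{\pi r}4\sqrt{2\pi}.
\]

(d) Let $X=|z+Z|/(1+|z|)$, so that $X\le1+|Z|$. For $t\le\frac14$, the event $X\le t$ confines $Z$ to an interval of length at most $2t(1+|z|)$, on which $|Z|\ge(3|z|-1)/4$. Thus $\Pr[X\le t]\le Ct$ with an absolute constant $C$. It follows that $\E(\log X)^2$ is bounded uniformly in $z$. \qed

\end{document}
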